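# Likelihood Is the Only Invariant Anomaly Score for Sequences, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous data, an invertible reparametrization can make a perfect density model rank anomalies arbitrarily. We settle the corresponding question for discrete sequences drawn from a finite-context model. The answer depends on the amount $R$ of context that a lossless recoding reads to produce one symbol. If $\mathbb P(R>n)=o(n^{-1/2})$, likelihood is asymptotically invariant, and we prove that every invariant detector built continuously from word counts is a function of it. If $\mathbb P(R>n)=O(n^{-1/2})$ is allowed, no such detector is invariant unless it is constant. At this rate, we construct recodings that turn any finite list of local scores into any other list with the same covariance, to arbitrary accuracy. They can exchange outliers with the most likely inputs while leaving the data distribution exactly unchanged.

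## 1. Introduction

A probabilistic model suggests a simple way to flag unusual inputs: report those whose likelihood is too low [1], or too far from its typical value [2]. For text and other symbolic data, this is the logic of perplexity filters.

Le Lan and Dinh [3] asked that such decisions be independent of the representation when the model is perfect. They showed that densities on $\mathbb R^D$ fail this requirement. A reparametrization can flatten the density, impose an arbitrary score, or swap an inlier with an outlier without changing the distribution. Later work examined this effect in particle physics [4] and proposed invariant scores based on parameter gradients [5].

Their argument uses a Jacobian, and they list discrete inputs as a limitation. They suggest that choices of tokenization or encoding have a similar effect. However, a bijection of a finite set preserves every probability, so it is unclear what a *lossless* change of representation can do.

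The question becomes substantial when we score windows of a stream, because a recoding can then move information between windows. Such recodings are studied in ergodic theory. Following an example of Meshalkin [6], Keane and Smorodinsky [7] proved that i.i.d. sources of equal entropy can be recoded into each other using a finite random context. Harvey and Peres [8] showed that a context with a finite moment of order $1/2$ preserves the asymptotic variance of the log-likelihood. Gabor [9] constructed recodings with all lower moments finite. These are the closest earlier results. They concern the *law* of the recoded source, and do not let us choose which inputs become outliers. When the two laws coincide, the identity map already satisfies them.

Our contributions are the following:

- In Section 3, we show that below the threshold the invariance principle *selects* likelihood among all detectors based on word counts. This is the opposite of the continuous situation.
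- In Section 4, we show that at the threshold, entropy and covariance are the only obstructions to prescribing scores. This is our main result.
- We deduce that a recoding which preserves the data distribution can reverse density scoring, and can make passages from chosen foreign sources more likely than regular data.

## 2. Density-Based Anomaly Detection for Sequences

### 2.1. Problem Statement

Let $A$ be a finite alphabet with at least two symbols. A *model* of order $k$ is a stationary Markov measure $P$ of order $k$ on $A^{\mathbb Z}$ with positive transition probabilities. Any softmax predictor applied to a sliding context defines one. We write $h(P)$ for its entropy rate, and call $P$ *uniform* if its symbols are independent and equiprobable. Knowing $P$ exactly, we must label a fraction $\alpha$ of the windows $X_{1:n}$ as outliers.

A *local score* $s$ is a function of finitely many coordinates. With $\sigma$ the shift, its centered sum and its asymptotic covariance with another score $t$ are

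$$S_ns(x)=\sum_{i=1}^n\big(s(\sigma^ix)-\mathbb E_Ps\big),\qquad \langle s,t\rangle_P=\lim_{n\to\infty}\tfrac1n\,\mathbb E_P[S_ns\,S_nt].$$

The main example is $\lambda_P(x)=\log P(x_0\mid x_{-k:-1})$. We use three standard facts about finite Markov chains.

**(F1)** The covariance is continuous in $P$. We have $\|s\|_P=0$ if and only if $s$ has the same average on all periodic sequences, and then $S_ns$ is bounded. Modulo such scores, local scores form an infinite-dimensional inner product space $H_P$. Moreover, $\|\lambda_P\|_P>0$ unless $P$ is uniform.

**(F2)** For vector-valued $s$, the law of $S_ns/\sqrt n$ tends to the centered Gaussian with this covariance. If the covariance is invertible, the Prokhorov distance is $O(n^{-1/2})$ [10]. Also, $\mathbb E|S_ns|^4=O(n^2)$, and $P(|S_ns|>\delta n)$ decays exponentially for each $\delta>0$.

**(F3)** Conditioning a block on symbols at distance at least $l$ from it multiplies its probabilities by $1+O(e^{-cl})$. The time reversal of a model is a model.

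### 2.2. Density Scoring, Typicality, and Other Detectors

Density scoring flags low values of

$$L_n=\frac{\log P(X_{1:n})+nh(P)}{\sqrt n}=\frac{S_n\lambda_P+O(1)}{\sqrt n},$$

and the typicality test flags large values of $|L_n|$.

More generally, fix $\kappa>k$. Let $s_w$ be the indicator of the word $w\in A^\kappa$, and let $Z_n=(S_ns_w/\sqrt n)_w$. A *detector* is a bounded, jointly continuous function $(P,z)\mapsto F_P(z)$, where $P$ ranges over models of order $k$. It scores a window by $F_P(Z_n)$. Up to monotone rescaling and negligible boundary terms, this includes both methods above. It also includes likelihood ratios against a fixed background model [11], and combinations of several local statistics in the spirit of [12].

## 3. The Role of Recoding

### 3.1. A Principle for Sequences

A *recoding* is a measurable map $f:A^{\mathbb Z}\to A'^{\mathbb Z}$, with $A'$ finite, that commutes with the shift and is injective on a set of full $P$-measure. For example, a lossless shift-invariant tokenizer gives a recoding if we write each token at its first character and blanks elsewhere.

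The *radius* $R_f(x)$ is the least $r$ such that $x_{-r:r}$ almost surely determines $f(x)_0$. We call $f$:

- *bounded* if $R_f$ is bounded;
- *subcritical* if $P(R_f>n)=o(n^{-1/2})$;
- *critical* if the radii of both $f$ and $f^{-1}$ have tails $O(n^{-1/2})$.

The requirement of [3] takes the following form.

**Principle.** *Score the window $[1,n]$ before and after recoding, each time using the true distribution. The difference between the two scores should tend to zero in probability.*

### 3.2. Likelihood Is Invariant

The first statement is a variant of the estimate of Harvey and Peres [8, Lemma 4].

**Proposition 1.** *Let $X\sim P$, and let $Y=f(X)$ have law $P_Y$, where $f$ is any recoding. Then*

$$\mathbb E\,\big|\log P_Y(Y_{1:n})-\log P(X_{1:n})\big|\le 4\log|A'|\;\mathbb E\min(R_f,n)+C_P .$$

*If $f$ is subcritical and $P$ is not uniform, density scoring and the typicality test therefore keep their decisions with probability tending to one.*

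**Proof.** Put $\Delta=\log P(X_{1:n})-\log P_Y(Y_{1:n})$. Since $\Delta\le-\log\mathbb P(Y_{1:n}\mid X_{1:n})$,

$$\mathbb E\Delta^+\le\sum_{i=1}^n H(Y_i\mid X_{1:n})\le 2\log|A'|\sum_{r=0}^{n-1}P(R_f>r).$$

Injectivity preserves the entropy rate, so $\mathbb E\Delta=H(Y_{1:n})-H(X_{1:n})\ge-C_P$. The bound follows from $|\Delta|=2\Delta^+-\Delta$. For subcritical $f$ it is $o(\sqrt n)$, while $L_n$ has a nondegenerate Gaussian limit. ∎

### 3.3. No Other Detector Is Invariant

**Proposition 2.** *Suppose that a detector satisfies the Principle for every model $P$ of order $k$ and every bounded recoding that preserves $P$. Then for each non-uniform $P$ there is a continuous function $G_P$ such that*

$$F_P(Z_n)-G_P(L_n)\to0\quad\text{in probability.}$$

**Proof.** See Appendix A. We exchange rare words of equal probability. For a dense set of models, these exchanges disturb every local score except the likelihood, and continuity handles the remaining models. ∎

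## 4. Leveraging Arithmetic Coding

### 4.1. Uniformization

In one continuous dimension, the distribution function maps a density to the uniform one. A word $x$ of probability $p(x)$ instead occupies an interval of that length. An auxiliary uniform number $u$ selects a point of this interval. We can decode this point using another distribution $q$, which gives a word $y$ and a leftover uniform number $u'$. The map $(u,x)\mapsto(u',y)$ is a measure-preserving bijection.

We pass $u'$ on to the next word. This recycling underlies asymmetric numeral systems and bits-back coding [13,14], and is related to Meshalkin's code and del Junco's joinings [15]. It leaves us free to choose which words are matched. The difficulty is that a recoding has no auxiliary input, so the influence of $u$ has to be recovered from the stream itself.

### 4.2. Arbitrary Scoring

**Proposition 3.** *Let $P$ and $P'$ be models with equal entropy rates, with $P$ not uniform. Let $s$ and $s'$ be $\mathbb R^d$-valued local scores with equal asymptotic covariance matrices under $P$ and $P'$, respectively.*

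*(i) For every $\varepsilon>0$, there is a critical recoding $f$ mapping $P$ exactly to $P'$ such that*

$$\limsup_{n\to\infty}P\Big(\big|S_ns'(f(X))-S_ns(X)\big|>\varepsilon\sqrt n\Big)\le\varepsilon .$$

*(ii) Let $Q_1,\dots,Q_N\ne P$ be models on $A$, let $\zeta_1,\dots,\zeta_N$ be signs, and let $s''$ be a real local score with $\|s''\|_{P'}>0$. Form $X^{i,n}$ by replacing $X_{1:n}$ with an independent sample of $Q_i$. The recoding in (i) can be chosen so that, for some $c>0$ and every $i$,*

$$\mathbb P\big(\zeta_i\,S_ns''(f(X^{i,n}))\ge cn\big)\to1 .$$

Equality of entropies and of covariances is necessary for (i). In (ii), the law of $X^{i,n}$ is absolutely continuous with respect to $P$, so $f$ is defined and lossless on it.

**Proof.** See Appendix B. We cut both streams into words with the same length distribution, and match long words that have similar scores. Some short words rotate the auxiliary number, which makes it mix quickly and prevents matching errors from accumulating. Finally, we run the construction on all values of $u$ at once. In a window of length $n$, they disagree on an expected $O(\sqrt n)$ positions only. ∎

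### 4.3. Canonical Distribution

Taking $P'=P$ gives recodings that no amount of regular data can reveal.

**Corollary 4.** *Let $P$ be any non-uniform model.*

*(i) For every $\varepsilon>0$, some critical recoding preserves $P$ and satisfies*

$$\limsup_n P\big(|L_n(f(X))+L_n(X)|>\varepsilon\big)\le\varepsilon.$$

*(ii) If a detector satisfies the Principle for all critical recodings preserving $P$, then $F_P(Z_n)$ converges in probability to a constant.*

**Proof.** For (i), apply Proposition 3 with $s'=\lambda_P$, $s=-\lambda_P$ and tolerance $\varepsilon/2$.

For (ii), take $s'=(s_w)_w$. Since $H_P$ is infinite-dimensional, there is a list $s$ with the same covariance that is orthogonal to $s'$. Then $(Z_n,S_ns/\sqrt n)$ converges to a pair $(Z,\tilde Z)$ of independent copies. The Principle and Proposition 3, with $\varepsilon\to0$, give $F_P(Z)=F_P(\tilde Z)$ almost surely. Hence $F_P(Z)$ is constant. ∎

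By Proposition 1, the $O(n^{-1/2})$ in this corollary cannot be replaced by $o(n^{-1/2})$. The threshold is thus the same for every non-uniform model, with no logarithmic gap.

### 4.4. Practical Consequences

Take $P'=P$, $s''=\lambda_P$ and all $\zeta_i=1$ in Proposition 3. After recoding, passages from each $Q_i$ have log-likelihood above the regular value by order $n$, whereas regular windows fluctuate by order $\sqrt n$. The area under the ROC curve of density scoring then tends to zero. The inversion observed for image models [16] can therefore be produced for discrete data with a perfect model and no loss of information.

The results also identify a sufficient form of prior knowledge. A user who specifies the representation up to subcritical recoding has specified its likelihood outliers. Specifying the entire data distribution does not achieve this.

## 5. Discussion and Limitations

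Our statements concern long windows, and the constants in Proposition 3 may be very large and depend on $\varepsilon$. We do not know whether one critical recoding can achieve error $o(\sqrt n)$. The reversing recodings have infinite mean radius, and we do not suggest that deployed tokenizers behave like them.

Proposition 1 concerns the likelihood of a fixed span under the data distribution. It does not cover division by a representation-dependent token count, or passages from foreign sources. Proposition 2 and Corollary 4(ii) concern the detectors of Section 2.2. Statistics whose word length grows with $n$ remain to be classified.

## 6. Broader Impact

Checking that a preprocessing step is lossless and preserves the data distribution does not certify a downstream anomaly detector. An audit should also examine how far that step can move information.

## Appendix A. Proof of Proposition 2

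Let $0,1\in A$, and let $V\subset H_P$ be the span of the $s_w$. It contains $\lambda_P$. Call a word *padded* if it begins and ends with $0^\kappa$. For padded $u$ and a function $s$ of $\kappa$ consecutive symbols, let $s[u]$ be the sum of $s$ over one period of $u^\infty$. Then $s[uv]=s[u]+s[v]$.

**Exchanges.** We use the marker method [17]. Let $u\ne v$ be padded, with $|u|=|v|$ and $\lambda_P[u]=\lambda_P[v]$. For $N>|u|$, put $u'=1^Nu0^N$ and $v'=1^Nv0^N$. Distinct occurrences of these words cannot overlap. Exchanging them everywhere therefore defines a bounded involution $f$. Exchanging the occurrences inside a finite window preserves the probability of that window, so $f$ preserves $P$.

Thus $Ts=s\circ f$ is an isometric involution of $H_P$. Let $e$ be the indicator of $u'$ minus that of $v'$. For $s\in V$,

$$Ts-s=(s[v]-s[u])\,e\quad\text{in }H_P. \tag{A1}$$

Distinct shifts of $e$ are uncorrelated, as one sees by exchanging a single occurrence. Hence $\|e\|_P^2=2P(u')$, which is positive and tends to zero as $N\to\infty$.

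**An invariant subspace.** Define $\Phi(g)=F_P((\langle g,s_w\rangle_P)_w)$ for $g\in H_P$. By the joint central limit theorem and the Principle, $\Phi(Tg)=\Phi(g)$ for almost every $g\in V+TV$. By continuity and projection, this holds for all $g$.

The directions along which $\Phi$ is everywhere constant form a $T$-invariant subspace containing $V^\perp$. Its orthogonal complement $V_0\subset V$ is also $T$-invariant, and $\Phi$ depends only on the projection onto $V_0$. For large $N$, (A1) shows that $T|_{V_0}$ is an involution close to the identity, so it is the identity. We conclude that

$$|u|=|v|\ \text{ and }\ \lambda_P[u]=\lambda_P[v]\quad\Longrightarrow\quad s[u]=s[v]\ \text{ for all }s\in V_0. \tag{A2}$$

**Lattice models.** Suppose that there are $c$ and $\delta>0$ with $\lambda_P[u]\in c|u|+\delta\mathbb Z$ for all padded $u$. Let $s\in V_0$. By additivity and (A2), $s[\cdot]$ induces a homomorphism on the group generated by the pairs $(|u|,\lambda_P[u])$. This group lies in a lattice of $\mathbb R^2$, so $s[u]=a\lambda_P[u]+b|u|$ for some $a,b$.

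Taking $u=0^\kappa w^j0^\kappa$ with $j\to\infty$ shows that $s-a\lambda_P$ has average $b$ on every periodic sequence. By (F1), $V_0\subset\mathbb R\lambda_P$.

**General models.** Lattice models are dense. Indeed, round the log transition probabilities to $\delta\mathbb Z$, and normalize by the Perron eigenvalue and eigenvector.

Let $(Z,L)$ be the Gaussian limit of $(Z_n,L_n)$, so that $L$ is a linear function of $Z$. Let $Z'$ be a conditionally independent copy of $Z$ given $L$. The quantity $\mathbb E|F_P(Z)-F_P(Z')|$ is continuous on non-uniform models and vanishes on the lattice ones, so it always vanishes. On the support of $Z$, the function $F_P$ is therefore a continuous function $G_P$ of $L$. The continuous mapping theorem completes the proof. ∎

## Appendix B. Proof of Proposition 3

By (F1) and a linear change of basis, assume that the common covariance is the identity. Center all scores. Name two symbols of each alphabet $0$ and $1$. Let $a>0$ bound from below the transition probabilities of all the models and their reversals. Choose $k$ larger than all orders and score widths, with $(1-a)^k<1/2$.

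We read words over $A$ from left to right, and **words over $A'$ from right to left**. The two sides then obey the same rules. Let $p(x)$ and $q(y)$ be the probabilities of words under $P$ and $P'$, given that $1^k$ has just been read. Shifting the scores, we may assume that each depends on the current symbol and the $k$ symbols read before it.

The construction has a large parameter $m$. In B.1–B.3, the constants $c,C$ do not depend on $m$.

### B.1. Construction

**Lemma B1.** *There are $n_0$ and $M\ge2$, and sets $\mathcal D_\pm\subset A^{n_0}$ and $\mathcal D'_\pm\subset A'^{n_0}$, each consisting of $M$ words ending in $0^k$, with the following properties. After the context $0^k$, all words of $\mathcal D_\pm$ have the same probability $p_\pm$, and all words of $\mathcal D'_\pm$ have the same probability $q_\pm$. Moreover, $p_+<q_+$, $p_->q_-$, and all four numbers are at least $M^{-1-1/30}$.*

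**Proof.** Write $h$ for the common entropy rate. For suitable $C_0$ and large $n_0$, the $P'$-log-likelihood of a word of length $n_0$ is within $C_0\sqrt{n_0}$ of $-hn_0$ with probability at least $1/2$. Since $\|\lambda_P\|_P>0$, the $P$-log-likelihood lies in each of the ranges $-hn_0\mp[2C_0,3C_0]\sqrt{n_0}$ with probability bounded below.

Fixing the context and the last $k$ symbols changes probabilities by bounded factors. A word's probability depends only on its transition counts, so it takes polynomially many values. Each range thus supplies $e^{hn_0-O(\sqrt{n_0})}$ equiprobable words. Trim these sets to a common size of this order, and take $n_0$ large. ∎

Fix $r>n_0+k$ and put $\eta=a^{r+1}$. Choose $K$ such that $(1-a)^K\le\eta(1-\eta)^{K+r}$.

**Cutting a stream.** Let the stream $\omega$ have law $p$, and let $u$ be independent and uniform on $[0,1)$. Order the pairs $(\omega_{1:k},u)$ lexicographically, with $1^k$ first and $0^k$ last. Call the first half by probability *long*, and the second half *short*. Thus $1^k$ is long for every $u$, and $0^k$ is short for every $u$.

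Put $t_0=m+K+r$ in the long class and $t_0=k+K+r$ in the short class. At each time $t\ge t_0$, until we stop, apply the following rule:

- If $\omega_{1:t}$ ends in $0^K1^r$, stop.
- Otherwise, if it ends in $01^r$, consider the interval of values of $u$ in this class that have not yet stopped on this stream. Stop if $u$ lies in its leftmost fraction $\gamma_t$.

In each class, we can choose $\gamma_t$ so that the conditional probability of stopping at time $t$ is exactly $\eta$. Indeed, suppose that this holds from $t_0$ to $t-1$. With $\gamma_t=0$, the conditional probability is at most $(1-a)^K(1-\eta)^{-K-r}\le\eta$. With $\gamma_t=1$, it is at least $a^{r+1}=\eta$, because no stop occurs strictly inside $01^r$.

A *cell* is a word $x$, together with the interval $I$ of values of $u$ in a given class for which we stop at the end of $x$. Its mass is $p(x)|I|$. Define cells $(y,J)$ on the other side in the same way. For each class and each length, the total masses on the two sides agree.

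**Branches.** A *branch* is a tuple $b=(x,y,I,J)$, where $x$ and $y$ have a common length $\ell$, the intervals are half-open, and

$$p(x)|I|=q(y)|J|. \tag{B1}$$

It carries the increasing affine bijection $\phi_b:I\to J$. We now partition the cells into branches.

*Rotations.* For each even $j$ above a large constant, list the $M^j$ words $x_i=0^kd_1\cdots d_j0^K1^r$ with $d_1,\dots,d_j\in\mathcal D_+$. List the words $y_i$ built in the same way from $\mathcal D'_+$. All of them are short cells with interval $[0,1)$. The ratio $\mu_j=p(x_i)/q(y_i)$ is independent of $i$ and less than one. Choose angles $\alpha_{j,i}$ such that

$$\Big|M^{-j}\sum_i e^{2\pi\sqrt{-1}\,\nu\alpha_{j,i}}\Big|\le\tfrac12\qquad\text{for all integers }0<|\nu|\le e^{cM^j}. \tag{B2}$$

Independent uniform angles work with positive probability, by Hoeffding's inequality. Match $x_i$ to $y_i$ through

$$u\mapsto\mu_j\{u+\alpha_{j,i}\},$$

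where braces denote the fractional part. This uses at most two branches and leaves the cell $(y_i,[\mu_j,1))$.

For odd $j$, do the same with $\mathcal D_-,\mathcal D'_-$ and the two sides exchanged. Translating the angles of a level preserves (B2). We use this to make $\alpha_{j,1}$ run through all rationals of $[0,1)$, both along even $j$ and along odd $j$.

*Other cells.* For a given class and length, any coupling of the remaining cell masses yields branches, by cutting each interval in proportion to the coupling. For short cells, we use any coupling.

For long cells, call the positions between $C\log m$ and $m-C\log m$ the *core*. Let $\Sigma(x)$, $\Sigma'(y)$ and $\Sigma''(y)$ be the sums of $s$, $s'$ and $s''$ over the core. The event of being long with a given length depends only on $u$, $\omega_{1:k}$ and $\omega_{>m}$. By (F3), conditioning on it changes the law of the core by a factor $1+O(1/m)$. By (F2) and Strassen's coupling characterization of the Prokhorov distance [18], we can couple the cells so that $|\Sigma-\Sigma'|\le C$ outside conditional probability $Cm^{-1/2}$.

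Call $x$ *$Q_i$-like* if the frequencies of words of length $k+1$ in its core lie in a small fixed neighborhood of those of $Q_i$. Choose these neighborhoods disjoint and away from the frequencies of $P$. The $Q_i$-like cells have conditional mass at most $Ce^{-cm}$, while the cells with $\zeta_i\Sigma''\ge\sqrt m$ have conditional mass at least $c$. We alter the coupling on mass $Ce^{-cm}$ so that the former are matched only to the latter.

**The machine.** For a state $u$ and a stream, exactly one branch $b$ has $u\in I_b$ and $x_b$ a prefix of the stream. A *step* reads $x_b$, writes $y_b$, and moves to $\phi_b(u)$. The unread stream again has law $p$.

By (B1), the uniform law of the state is stationary, and the time-reversed chain is the same machine with the sides exchanged. Let $(U_t,b_t)_{t\in\mathbb Z}$ be the stationary chain, with $U_t=\phi_{b_t}(U_{t-1})$. We write $\mathbf P,\mathbf E$ for its law and expectation, and $\ell_t$ for the length of $b_t$. The construction has three further properties.

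- There are at most $e^{C\ell}$ branches of length at most $\ell$.
- From every state, the events $\{\ell>m+t\}$ and $\{\text{short},\ \ell>t\}$ have probability at most $Ce^{-ct}$. This follows from the forced stop, and also holds on a $Q_i$-stream.
- In every run, a step ends at the end of each occurrence of the *synchronizing word* $0^{m+K}1^r$. No step can end strictly inside this word, and the step covering it is then forced to stop.

Concatenate the words $x_{b_t}$ and the words $y_{b_t}$, in their natural orientation, into aligned sequences $X$ and $Y$. To make $(X,Y)$ stationary under the shift, weight $\mathbf P$ by $\ell_1/\mathbf E\ell_1$ and place the origin uniformly in step 1.

Under $\mathbf P$, the sequence $X$ read rightward from a step boundary has law $p$, and $Y$ read leftward has law $q$. Their word frequencies are therefore almost surely those of $P$ and $P'$. The ergodic theorem shows that the stationary pair has marginals exactly $P$ and $P'$.

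Let $e(b)$ be the sum of $s'$ over $y_b$ minus the sum of $s$ over $x_b$, using the contexts $1^k$. Put

$$\Delta(b)=\log\frac{q(y_b)}{p(x_b)}=\log\frac{|I_b|}{|J_b|}.$$

Both have mean zero by the ergodic theorem. For $\Delta$, this uses $h(P)=h(P')$. The core coupling, the fourth-moment bound in (F2), and Cauchy–Schwarz give

$$\mathbf E|e(b_1)|^2\le Cm^{3/4}. \tag{B3}$$

Here positions outside the cores contribute only $O(\log^2m)$.

### B.2. Mixing

Let $\Pi g(u)=\mathbf E[g(U_1)\mid U_0=u]$. Its adjoint $\Pi^*$ is the transition operator of the reversed machine.

**Lemma B2.** *Let $m$ be large and $t\ge m^{1/8}$. If $\int g=0$, $|g|\le1$, and $g$ has total variation at most $e^{mt}$, then $\|\Pi^tg\|_2$ and $\|\Pi^{*t}g\|_2$ are at most $e^{-\sqrt t}$.*

**Proof.** By symmetry, it suffices to treat $g_l=\Pi^{*l}g$ for $l\le t$. In the expectation defining $g_l$, discard itineraries containing a step longer than $m+t$. This changes $g_l$ uniformly by at most $\delta=Cte^{-ct}$.

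At most $e^{Cmt^2}$ itineraries remain. Each contributes an affine reparametrization of $g$, restricted to an interval and multiplied by a probability. Their sum has variation at most $e^{Cmt^2}$. Consequently, the Fourier coefficients of $g_l$ beyond frequency $e^{C'mt^2}$ have $\ell^2$ norm at most $2\delta$.

Choose an even level $j$, with $M^j$ of order $mt^2$, such that (B2) covers all lower frequencies. A step is a rotation of this level with probability

$$\rho\ge c(Mp_+)^j\ge c(mt^2)^{-1/30}\ge ct^{-1/3}.$$

Given this event, $U_0$ and the index $i$ are independent and uniform. Hence $U_1=\mu_j\{U_0+\alpha_{j,i}\}$ is independent of $i$. Additional conditioning decreases expected conditional variance, so

$$\begin{aligned}\|g_l\|_2^2-\|g_{l+1}\|_2^2&=\mathbf E\operatorname{Var}(g_l(U_0)\mid U_1)\\&\ge\rho\Big(\|g_l\|_2^2-\Big\|M^{-j}\sum_ig_l(\cdot-\alpha_{j,i})\Big\|_2^2\Big)\\&\ge\tfrac34\rho\big(\|g_l\|_2^2-4\delta^2\big).\end{aligned}$$

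Iterating gives $\|g_t\|_2^2\le e^{-ct^{2/3}}+4\delta^2\le e^{-2\sqrt t}$. ∎

We now apply the martingale decomposition of Gordin and Lifšic [19]. Let $\psi$ be a real function of the branch, with mean zero and $|\psi|\le C(m+\ell)$. Put $\bar\psi(u)=\mathbf E[\psi(b_1)\mid U_0=u]$, which is bounded. Discard branches longer than $m+t$, recenter, and apply Lemma B2. This gives

$$\|\Pi^t\bar\psi\|_2\le C(m+t)e^{-\sqrt t}\qquad(t\ge m^{1/8}).$$

Thus $\chi=\sum_{t\ge0}\Pi^t\bar\psi$ converges in $L^2$, and in $L^4$ by interpolation. For large $m$, it satisfies $\|\chi\|_2\le2m^{1/8}\|\psi\|_2+1$. We obtain

$$\psi(b_t)=\xi_t+\chi(U_{t-1})-\chi(U_t), \tag{B4}$$

where the $\xi_t$ are stationary martingale differences in $L^4$. Squaring $\psi(b_1)+\chi(U_1)=\xi_1+\chi(U_0)$ and taking expectations yields

$$\mathbf E\xi_1^2\le\|\psi\|_2^2+2\|\psi\|_2\|\chi\|_2. \tag{B5}$$

### B.3. The Scores

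For each coordinate of $e$, (B3) and (B5) give $\mathbf E\xi_1^2\le Cm^{7/8}$. We have $\mathbf E\ell_1\ge m/2$, and (B4) gives a law of large numbers for the lengths. So $\lceil3n/m\rceil$ steps cover $[1,n]$ with probability tending to one.

The two incomplete steps and the terms involving $\chi$ contribute $o(\sqrt n)$ in probability. By Doob's inequality, the martingale exceeds $\varepsilon\sqrt n/2$ during these steps with $\mathbf P$-probability at most $Cm^{-1/8}\varepsilon^{-2}$. The weight $\ell_1/\mathbf E\ell_1$ has $L^2$ norm at most $C$. Therefore

$$\limsup_n\mathbb P\big(|S_ns'(Y)-S_ns(X)|>\varepsilon\sqrt n\big)\le Cm^{-1/16}\varepsilon^{-1},$$

which is at most $\varepsilon$ for large $m$.

For (ii), consider a step on a $Q_i$-stream from an arbitrary state. It is long with probability at least $a^k$. It is long without being $Q_i$-like with probability at most $Ce^{-cm}$. The sum of $\zeta_is''$ over its output thus has conditional mean at least $c\sqrt m-C\log m\ge1$. Its conditional second moment is bounded for fixed $m$.

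The run up to a step boundary is conditionally independent of later input symbols, given the earlier ones. This remains true after changing the law of $X$ by a density. The preceding estimates therefore apply to the steps inside the inserted passage. With probability tending to one, the synchronizing words ensure that there are at least $c(m)n$ such steps, and that the two boundary steps have length $o(n)$. The martingale law of large numbers gives (ii).

It remains to show that $Y=f(X)$ for a critical recoding $f$. From now on, $m$ is fixed and constants may depend on it.

### B.4. Survival of Intervals

Define $D_t$ for $t\in\mathbb Z$ by $D_0=0$ and $D_t-D_{t-1}=\Delta(b_t)$.

The martingale in (B4) for $\psi=\Delta$ is nonzero. Otherwise, since $\Delta$ is constant on an even rotation level, $\chi(\cdot-\alpha_{j,i})$ would not depend on $i$. By (B2) for all even $j$, the function $\chi$ would be constant. This would force $\Delta=0$, contradicting $\mu_j<1$.

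The inequalities of Doob, Burkholder and Paley–Zygmund now give, for large $n$,

$$\mathbf E\max_{|t|\le n}|D_t|\le C\sqrt n,\qquad \mathbf P(\pm D_n\ge c\sqrt n)\ge c. \tag{B6}$$

An interval $W\subset[0,1)$ *survives* $t$ steps on a stream if all its points use the same first $t$ branches. Its image then has length $|W|e^{-D_t}$. Let $\tau(W)$ be the number of steps survived, with $\tau(W)=0$ if $W\not\subset[0,1)$. Put $\Gamma_n(W)=\mathbb E\min(\tau(W),n)$.

**Lemma B3.** *The following hold for the machine and for its reversal. Here $z\ge1$ is an integer and $|W|\ge e^{-z}$.*

1. $\mathbb P(\tau(W)<Cz^6)\ge c$.
2. $\Gamma_n(W)\le Cz^{18}\sqrt n$.
3. $\Gamma_n([0,1))\ge c\sqrt n$.

**Proof.** It suffices to treat $z\ge z_0$ for a large constant $z_0$. Start the machine with $U_0$ uniform on $W$, and put $T=9z^2$. By Lemma B2, the density of $U_T$ is within $e^{-2z}$ of $1$ in $L^2$. Since $|\Delta|\le C\ell$, every fixed moment norm of $D_T$ is $O(z^2)$.

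*Part 1.* With probability $1-o(1)$ as $z\to\infty$, we have $D_T\le z^3$. By (B6) and the density estimate, $D$ decreases by at least $2z^3$ over the next $Cz^6$ steps with probability at least $c$. If both events occur, a surviving image of $W$ would have length at least $e^{z^3-z}>1$, which is impossible.

*Part 2.* We first bound an average by counting future minima, a familiar device for persistence probabilities [20]. In the stationary chain, set

$$\beta_t=D_t+\log(U_t-\inf J_{b_t})=D_{t-1}+\log(U_{t-1}-\inf I_{b_t}).$$

The sequence $\beta_t-D_t$ is stationary. It has all moments, because for every $\delta$ and $l$,

$$\mathbf P(U_0-\inf J_{b_0}\le\delta)\le\delta e^{Cl}+\mathbf P(\ell_0>l).$$

The interval $[U_t-e^{-z},U_t]$ survives a run of steps from time $t$, forward or backward, exactly when $\beta_i\ge D_t-z$ for every step $i$ of that run.

Let $\pi_n$ be the probability that it survives $n$ forward steps. Put $\underline\beta_t=\min_{t<i\le n}\beta_i$ and $T'=\lceil C(z+1)^6\rceil$. The past and future are independent given $U_t$. By Part 1 for the reversed machine, for $0\le t<n$,

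$$\mathbf P\big(\underline\beta_t\ge D_t-z,\ \ \underline\beta_{t-T'}<D_t-z-1\big)\ge c\,\pi_n .$$

Since $\underline\beta_t$ is nondecreasing, summation and (B6) give

$$c\,n\pi_n\le\mathbf E\sum_{t=0}^{n-1}\big(\underline\beta_t-\underline\beta_{t-T'}\big)\le T'\,\mathbf E\big(\underline\beta_{n-1}-\underline\beta_{-T'}\big)\le CT'\sqrt{n+T'}.$$

Hence $\pi_n\le Cz^6/\sqrt n$, the case $n<T'$ being trivial. Summing again,

$$\int_0^1\Gamma_n([u-e^{-z},u])\,du\le Cz^6\sqrt n. \tag{B7}$$

To pass to individual intervals, fix $n$. Let $B<\infty$ be the supremum of $\Gamma_n(W)/z^{18}$ over $z\ge z_0$ and $|W|\ge e^{-z}$. Start again uniformly on $W$. Then $\Gamma_n(W)$ is at most $T$ plus the expectation, on survival, of $\Gamma_n$ at the image after $T$ steps.

Call the run *good* if $U_0-\inf W>e^{-2z}$, $D_T\le z^3$, and the density of $U_T$ at its realized value is at most $2$. On a good run, a surviving image contains $[U_T-e^{-2z^3},U_T]$. By (B7), good runs contribute at most $Cz^{18}\sqrt n$.

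The other runs have probability $O(z^{-40})$. By Cauchy–Schwarz, they contribute at most

$$B\,\mathbb E\big[(z+1+|D_T|)^{18};\ \text{not good}\big]\le CBz^{16}\le\tfrac12Bz^{18},$$

provided $z_0$ is large. Thus $B\le C\sqrt n+B/2$, which proves Part 2.

*Part 3.* We may assume that $n$ is large. The interval $V=[\inf J_{b_0},U_0]$ survives $n$ steps exactly when $\beta_i\ge\beta_0$ for $1\le i\le n$.

The quantity $\min_{t\le i\le n}\beta_i$ increases from $t$ to $t+1$ only if $\beta_t$ is below all later values. The increase is at most $(\beta_{t+1}-\beta_t)^+$. Summing over $t$, and using stationarity and (B6), we get

$$c\sqrt n\le\mathbf E(\beta_n-\beta_0)^+\le\mathbf E\big[(\beta_1-\beta_0)^+\min(\tau(V),n)\big].$$

By Part 2, the conditional expectation of $\min(\tau(V),n)$ given $(b_0,U_0,b_1)$ is at most $C(2+|\beta_0|+|D_1|)^{18}\sqrt n$. All the variables involved have all moments. So there is $\delta>0$, independent of $n$, for which the event $\{|V|<\delta\text{ or }\beta_1-\beta_0>1/\delta\}$ contributes at most half of $c\sqrt n$.

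Outside this event, $V$ contains an interval of a fixed finite grid of mesh at most $\delta/2$. Consequently, some grid interval $W$ satisfies $\Gamma_n(W)\ge c'\sqrt n$.

Finally, each grid interval can be reached from $[0,1)$. An even level with angle $0$ acts by $u\mapsto\mu_ju$. Repeating it sends $[0,1)$ to an arbitrarily short interval $[0,\delta')$. An odd level acts by $u\mapsto\{u/\mu_j-\alpha_{j,1}\}$. For a suitable rational angle and small $\delta'$, a single branch of this map sends $[0,\delta')$ into $W$. This finite input has positive probability, so $\Gamma_n([0,1))\ge c_W\Gamma_n(W)$. ∎

### B.5. The Radius

Read $X$ from position $1$ without knowing the state. Wait for a synchronizing word, whose end is necessarily a step boundary. Then begin an *attempt*: follow the whole interval $[0,1)$ for as long as it survives. The true state belongs to this interval, so the outputs of all $\tau$ surviving steps are known.

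Declare the symbols *lost* from the start of step $\tau+1$ to the end of the first synchronizing word lying after that start. Then begin a new attempt. The attempts end at stopping times and are independent and identically distributed.

Let $w_t$ be the waiting time for a synchronizing word from the start of step $t$ of an attempt. Given $\tau\ge t-1$, it has an exponential tail, uniformly in $t$. Lemma B3(2) gives $\mathbb P(\tau\ge t)\le C/\sqrt t$. The expected loss per attempt is therefore finite:

$$\mathbb Ew_{\tau+1}\le C\,\mathbb E\log(\tau+2)+\sum_{t\ge1}\mathbb E\big[w_t;\ \tau\ge t-1,\ w_t>C\log(t+1)\big]<\infty .$$

Each attempt has length at least $\tau$. The lengths of the attempts begun in $[1,n]$, each truncated at $n$, sum to at most $2n$. By Wald's identity and Lemma B3(3), their expected number is at most

$$\frac{2n}{\Gamma_n([0,1))}\le C\sqrt n .$$

A second use of Wald's identity bounds the expected number of lost positions in $[1,n]$ by $C\sqrt n$, including the initial wait.

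If a synchronizing word occurs in $(n,2n]$, every other output in $[1,n]$ is determined by $X_{1:2n}$. Such a word occurs except with exponentially small probability. Let $R$ be the radius needed to determine $Y_0$ from $X$. By stationarity,

$$n\,P(R>2n)\le C\sqrt n .$$

Thus $Y=f(X)$ for a shift-commuting map $f$ with $P(R_f>n)=O(n^{-1/2})$. The reversed machine recovers $X$ from $Y$ with the same bound. Hence $f$ is a critical recoding. ∎
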